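# Nearly Tight Size Bounds for Ising Encodings of Random ReLU Networks with Unlimited Coupling Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many terms an Ising model needs to reproduce the margin of a random ReLU network when its couplings may be arbitrary real numbers. The network has $n$ inputs, a fixed number $L$ of hidden layers of width $n$, and independent Gaussian parameters. The energy, minimized over auxiliary spins, must be within $2^{-b}$ of the margin at every vertex of the input box, where $b\ge C\log n$ for a constant $C=C(L)$. With high probability the optimal number of terms is $\tilde\Theta(\min\{n^2b,\ n^{\max(3,L+1)}\})$. For exact encodings, the optimal number of spins is $\tilde\Theta(n^{3/2})$ for $L=1$ and $\Theta(n^{(L+1)/2})$ for odd $L\ge3$. For even $L$ we determine it within a factor $O(\sqrt n)$.

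The one-layer bound rests on a capacity theorem: the low-energy states of a model on $D$ given terms have an $O(D\log D)$-bit approximate description, whatever the coupling precision. This theorem also constrains algorithms that never encode the margin. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no deterministic polynomial-time hybrid verifier for worst-case networks with $n$ inputs, $n$ hidden neurons and $n$-bit weights can keep its Ising calls to $O(n^{3-\delta})$ terms in total, for any $\delta>0$.

## 1 Introduction

A small change to the input can change the prediction of a neural network (Szegedy et al., 2013). Formal verification excludes this by proving that a classification margin stays positive on a whole box of inputs. For ReLU networks, finding a violation is NP-hard (Katz et al., 2017).

Ising machines minimize quadratic functions of binary variables, and several works compile verification into this form (Franco et al., 2022, 2023; Li et al., 2026). Li et al. select one of $\kappa$ activation segments with $\lceil\log_2\kappa\rceil$ binary variables, the fewest possible for that task. This count leaves out the continuous variables. Their monolithic model expands those into further spins, which they note need not be exact, and their Benders solver passes them to a linear program. Two questions remain. How large is the best complete Ising model of a network? How much must any hybrid verifier send to the hardware?

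The difficulty is that one real coupling can hold arbitrarily many bits. For affine functions $z_j$ of the input spins,
$$-\sum_j\mathrm{ReLU}(z_j)=\min_{w\in\{0,1\}^P}\Big(-\sum_j w_jz_j\Big).\tag{1}$$
This model is exact at every precision, with one spin per neuron and one term per weight. Counting the bits in the weights therefore proves nothing, and one might hope for a similar model of every network. We show that this hope fails already when the sign in (1) is reversed. We make three contributions.

- **Nearly Tight Encoding Size.** For Gaussian networks of fixed depth, evaluated on the vertices of the box, we find the optimal number of terms at every accuracy $b\ge C\log n$ (Theorems 1 and 2). Until a saturation point, each weight costs about $b$ terms, however precise the couplings are.
- **Ground-State Capacity and Hybrid Lower Bounds.** We bound the information carried by low-energy states (Theorem 3). Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, this gives a worst-case lower bound for all deterministic polynomial-time hybrid verifiers, with any cuts, decomposition or preprocessing (Theorem 4).
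- **Spin Reduction by Shared Evaluators.** We encode a Gaussian layer of $P\le n^2$ neurons exactly with $\tilde O(n\sqrt P)$ spins. Giving every neuron its own $O(n)$-bit register would take order $nP$.

Table 1 collects the encoding bounds. Appendix A reviews related work and the sources of the techniques.

| Hidden layers | Terms at accuracy $2^{-b}$ | Spins for an exact encoding |
|---|---|---|
| One, width $\log n\le P\le n^2$ | $\tilde\Theta(nP\min\{b,n\})$ | $\tilde\Theta(n\sqrt P)$ |
| Odd $L\ge3$, width $n$ | $\tilde\Theta(\min\{n^2b,n^{L+1}\})$ | $\Theta(n^{(L+1)/2})$ |
| Even $L$, width $n$ | $\tilde\Theta(\min\{n^2b,n^{L+1}\})$ | $\Omega(n^{(L+1)/2})$ and $O(n^{L/2+1})$ |

**Table 1.** Optimal sizes for Gaussian networks on $\{-1,1\}^n$, with high probability, for $b\ge C\log n$.

## 2 Ising Encodings of ReLU Networks

Logarithms are to base 2, and a tilde hides powers of $\log n$. Constants may depend on $L$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

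**Definition 1 (Gaussian ReLU Network).** For $x\in\{-1,1\}^n$ put $a^0=x$. For $l=1,\dots,L$ put
$$z^l=W^la^{l-1}+\theta^l,\qquad a^l=\mathrm{ReLU}(z^l),\qquad w^l_j=\mathbf 1[z^l_j>0].$$
The margin is $f(x)=c_0+\sum_jc_ja^L_j$. The network is *Gaussian* if all its parameters are independent standard normal variables.

**Definition 2 (Ising Encoding).** An *Ising model* is a multilinear polynomial $H(x,y)$ of degree at most two, with real coefficients and auxiliary variables $y\in\{0,1\}^m$. It has $n+m$ *spins*. Its *terms* are the monomials with nonzero coefficients. It is a *$b$-bit encoding* of $f$ if
$$\big|\min_yH(x,y)-f(x)\big|\le2^{-b}\qquad\text{for all }x\in\{-1,1\}^n.$$
The case $b=\infty$ is an *exact* encoding. Let $D_b(f)$ and $N_b(f)$ be the least numbers of terms and of spins in a $b$-bit encoding.

Both quantities are nondecreasing in $b$, and $D_b\le N_b^2$. The model may depend on the network in any way and need not be efficiently computable.

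**Remark 1 (Scope).** Our upper bounds concern the vertices of the box. The lower bounds also hold for finer fixed-point input grids whose extreme codewords are the endpoints: set all digits of a coordinate equal. They apply to finite-precision weights too, since rounding to $b+O(\log n)$ bits changes $f$ by at most $2^{-b}$ w.h.p.

### 2.1 One Hidden Layer

**Theorem 1 (Size of One Layer).** There is a constant $C$ with the following property. Let $f$ be a Gaussian network with one hidden layer of width $\log n\le P\le n^2$, and let $C\log n\le b\le\infty$. Then w.h.p.
$$\Omega\Big(\frac{nP\min\{b,n\}}{\log n}\Big)\le D_b(f)\le O\big(nP\min\{b,n\}\big).$$
If $b\ge n$, then w.h.p.
$$\Omega\big(n\sqrt{P/\log n}\big)\le N_b(f)\le O\big(n\sqrt P\log^2n\big).$$

*Proof Sketch.* Near the kink of a neuron with $c_j>0$, subtracting the contribution of the other neurons leaves a nonnegative energy. Its low-energy states identify many inputs close to the kink, and these reveal $\Omega(n\min\{b,n\})$ bits of the neuron's weights. Theorem 3 limits how many bits such states can reveal. Appendix B proves the lower bounds and Section 4 the upper bounds. ∎

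The lower-bound proof applies equally when all $c_j=1$. An exact encoding of that network needs $\Omega(n^2P/\log n)$ terms, while by (1) its negative needs only $O(nP)$.

### 2.2 Deep Networks

**Theorem 2 (Size at Fixed Depth).** For each $L\ge2$ there is a constant $C$ with the following property. Let $f$ be a Gaussian network with $L$ hidden layers of width $n$, and let $C\log n\le b\le\infty$. Then w.h.p.
$$\Omega\Big(\min\Big\{\frac{n^2b}{\log n},\,n^{L+1}\Big\}\Big)\le D_b(f)\le O\big(\min\{n^2b,\,n^{L+1}\}\log^2n\big).$$
If $b\ge n^{L-1}\log n$, then w.h.p.
$$\Omega\big(n^{(L+1)/2}\big)\le N_b(f)\le O\big(n^{\lceil(L+1)/2\rceil}\big).$$

*Proof Sketch.* On polynomially many test inputs, the minimized energies of all $D$-term models lie in $2^{O(D\log n)}$ subspaces of dimension at most $D$. The margin is instead a linear function of the products of weights along paths. If $D$ is a small fraction of $n^{L+1}$, the margin is $2^{-b}$-close to a given subspace with probability $2^{-\Omega(n^2b)}$. See Appendix C and Section 4. ∎

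## 3 Ground-State Capacity and Hybrid Algorithms

### 3.1 Capacity via Flags of Lattice Polytopes

An energy is a linear function of the vector of its monomials, and this vector lies in $\{-1,0,1\}^D$.

**Theorem 3 (Capacity).** Let $d\ge2$ and let $V\subseteq\{-1,0,1\}^d$ be nonempty. There is a list of $2^{O(d\log d)}$ tuples $(h_0,\dots,h_d)$ of affine functions such that:

1. every $h_i$ is nonnegative on $V$ and has integer coefficients of $O(d\log d)$ bits;
2. every real affine function that is nonnegative on $V$ agrees on $V$ with a nonnegative combination of the members of one tuple.

*Proof.* If $V$ is a point, use the constant 1. Otherwise project to a set of $e\ge1$ coordinates that parametrize the affine hull of $V$. Then $Q=\mathrm{conv}V$ has full dimension $e$.

A *flag* is a chain of faces $\emptyset\subset F_0\subset\dots\subset F_e=Q$ with $\dim F_i=i$. Triangulate $Q$ using its vertices. Each full simplex has volume at least $1/e!$, so there are at most $2^ee!$ of them. The triangulation restricts to a triangulation of each face. For any flag we can therefore choose simplices $\sigma_0\subset\dots\subset\sigma_e$ of the triangulation with $\sigma_i\subseteq F_i$ and $\dim\sigma_i=i$. They determine the flag, because $F_i=Q\cap\mathrm{aff}\,\sigma_i$. Hence $Q$ has at most $2^ee!(e+1)!$ flags, and at most that many facets.

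By Cramer's rule, each facet is cut out by an affine function that is nonnegative on $Q$ and has integer coefficients of magnitude at most $e!$. For a proper face $F$, possibly empty, let $h_F$ be the sum of these functions over the facets containing $F$. On $Q$ it vanishes exactly on $F$. For each flag, list the functions $h_F$ of its proper faces, padded with zeros. Property 1 follows.

Now let $h\ge0$ on $V$ be nonzero, and let $F$ be the face on which it vanishes. Subtract $\lambda h_F$, where $\lambda=\min_{v\in V\setminus F}h(v)/h_F(v)$. The result is nonnegative and vanishes on a strictly larger face. Repeat until it is zero. The faces encountered form a chain, and this chain extends to a flag. ∎

In particular, real couplings on $N$ spins produce only $2^{O(N^2\log N)}$ ground-state sets. We need a version that tolerates error.

**Corollary 1 (Low-Energy Description).** For each such $V$ and each $\varepsilon>0$ there is a family of $2^{O(d\log d)}$ functions on $V$ with the following property. For every affine $h\ge0$ on $V$, some member $g$ satisfies
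$$g\le h,\qquad\text{and}\qquad h(v)\le2g(v)+\varepsilon\ \text{ whenever }g(v)\le16\varepsilon.\tag{2}$$

*Proof.* Write $h=\sum_i\lambda_ih_i$ by Theorem 3. Let $\Gamma=2^{O(d\log d)}$ bound $\sum_ih_i$ on $V$ for every tuple. Put $\lambda_i'=0$ if $\lambda_i<\varepsilon/\Gamma$. Otherwise let $\lambda'_i$ be the largest number $2^r\varepsilon/\Gamma$, with integer $r\ge0$, that is at most $\min\{\lambda_i,32\varepsilon\}$. Each $\lambda_i'$ has $O(d\log d)$ possible values, and $g=\sum_i\lambda_i'h_i$ is at most $h$.

Suppose $g(v)\le16\varepsilon$. If $\lambda_i\ge32\varepsilon$ then $\lambda_i'>16\varepsilon$, so the integer $h_i(v)$ is zero. The indices rounded to zero contribute at most $\varepsilon$ to $h(v)$. All others have $\lambda_i\le2\lambda_i'$. ∎

### 3.2 A Lower Bound for Hybrid Verifiers

A *hybrid verifier* is a deterministic polynomial-time algorithm with an oracle that returns a ground state of any Ising model with rational coefficients. It must be correct whichever ground states are returned. We do not charge for the bit length of the coefficients.

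**Theorem 4 (Hybrid Verification).** Fix $0<\beta\le1$ and $\delta>0$. Consider one-hidden-layer ReLU networks with at most $n$ inputs, at most $n$ neurons, and integer parameters of at most $n^\beta$ bits. Suppose that a hybrid verifier decides whether $f>0$ on the unit box, and that its oracle calls always have $O(n^{2+\beta-\delta})$ terms in total. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. The same holds for deciding positivity on the vertices of the box.

*Proof Sketch.* The digits of the weights can hold about $n^{2+\beta}$ small instances of an NP-complete problem. By Theorem 3, optimality of a ground state can be established by sending $O(D\log D)$ bits to an unbounded helper who does not see the couplings. A cheap verifier would thus compress the disjunction of the instances too far. See Appendix D. ∎

For $\beta=1$, this excludes a single call with $O(n^{3/2-\delta})$ spins. It also excludes $O(n^{1-\delta})$ calls with $\tilde O(n)$ spins each. For vertex inputs the exponent $2+\beta$ is optimal, by the first construction below applied without rounding.

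## 4 Spin and Term Reduction Techniques

This section proves the upper bounds. We use three facts about Gaussian networks, each of which holds w.h.p.

- **(G1)** All rows of the $W^l$ have Euclidean norm at most $n$, and all other parameters have magnitude at most $n$.
- **(G2)** Changing each parameter by at most $\zeta\le1$ changes $f$ and every pre-activation by at most $\zeta n^{O(1)}$. This follows from (G1).
- **(G3)** Every pre-activation exceeds $2^{-2n}$ in magnitude at every input. This is a union bound, since each bias has density below 1.

**Penalties.** Consider integer-valued linear equations in the spins that have a solution $y$ for every $x$. Let $E(x,y)$ be quadratic and within $2^{-b}$ of $f(x)$ on all solutions. Adding a large multiple of the squared residuals to $E$ gives a $b$-bit encoding.

We use two kinds of equation. The equation $u+v+2w-t=2$ on bits forces $w=\mathrm{NAND}(u,v)$, so a Boolean gate costs $O(1)$ spins and terms. A *register* equates an integer linear form of magnitude at most $2^k$ with its two's-complement expansion, at a cost of $O(k)$ spins.

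### 4.1 Rounded Circuits

Let $L=1$ and $b'=\min\{b,n\}$. With $O(nb')$ gates per neuron, approximate $z_j$ within $2^{-2b'}$, and let $w_j$ indicate whether the approximation is positive. Take
$$E=c_0+\sum_jc_jw_jz_j(x).\tag{3}$$
A wrong bit $w_j$ costs at most $n2^{-2b'}$, and for $b\ge n$ no bit is wrong by (G3). This is a $b$-bit encoding with $O(nPb')$ terms.

For $L\ge2$ and $b\le n^{L-1}$, round all parameters to $O(b)$ bits and evaluate the network by a circuit. There are $O(n^2)$ multiplications, each using $O(b\log^2b)$ gates (Schönhage and Strassen, 1971). Let $E$ be the value of the output bits. This gives $O(n^2b\log^2n)$ terms.

### 4.2 Path Products

Let $L\ge2$. By (G2) and (G3), rounding the parameters to multiples of $2^{-3n}$ preserves all activation bits. These bits can therefore be computed with $O(n^3\log^2n)$ terms by a circuit. Alternatively, they can be computed with $O(n^2)$ spins, using one $O(n)$-bit register and $O(n)$ gates per neuron.

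The true margin is a polynomial in the input and activation bits. Each of its $O(n^{L+1})$ monomials uses at most one bit from each of the $L+1$ layers. Split the layers into two groups of size at most $\lceil(L+1)/2\rceil$, and compute every such product within each group. The margin is exactly quadratic in these $O(n^{\lceil(L+1)/2\rceil})$ products. This completes the upper bounds of Theorem 2.

### 4.3 Shared High-Precision Evaluators

Every neuron needs about $n$ digits at some input, but few neurons need many digits at the same input. They can therefore share registers.

**Lemma 1 (Shared Evaluators).** A Gaussian network with one hidden layer of width $P\le n^2$ has w.h.p. an exact encoding with $O(n\sqrt P\log^2n)$ spins.

*Proof.* Use levels $k=k_0,2k_0,4k_0,\dots$, ending at the first $k\ge4n$, where $k_0=\lceil n/\sqrt P+4\log n+2\rceil$. Let $z_j^{(k)}$ be an affine form with $O(k)$-bit coefficients that is within $2^{-k}$ of $z_j$. Call $j$ *settled* at level $k$ and input $x$ if $|z_j^{(k)}(x)|>2^{-k}$. In that case $z_j^{(k)}(x)$ has the correct sign.

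*Few neurons are unsettled.* An unsettled neuron has $|z_j(x)|\le2^{1-k}$. For fixed $x$ these events are independent, and each has probability at most $2^{1-k}\le2^{-k/2}/P$. Put $r=\lceil4n/k\rceil$. The probability that some input has $r$ unsettled neurons is at most $2^n2^{-kr/2}\le2^{-n}$. So w.h.p., at every level, every input has fewer than $r$. At the last level it has none.

Evaluate all neurons at level $k_0$, using $O(Pk_0)$ spins. For each level $k<4n$ we build $4r$ evaluators of precision $2k$. Note that $r\le8n/k\le8\sqrt P$.

*Assigning neurons.* Put each neuron on the lists of $\Delta$ independently chosen random evaluators, where $\Delta=O(\log n)$ and $4^\Delta\ge16rP$. For $t\le r$, the probability that some $t$ neurons use at most $t$ evaluators is at most $(4rP\,4^{-\Delta})^t\le4^{-t}$. These probabilities sum to less than 1. By Hall's theorem, we can fix lists for which any set of at most $r$ neurons can be matched to distinct evaluators.

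*One evaluator.* Arrange its list of $R\ge1$ neurons in an array with $\lceil\sqrt{Rk/n}\rceil$ columns and at most $\sqrt{Rn/k}+1$ rows. Introduce column selectors $e_q$ with $\sum_qe_q=1$, and compute all bits $e_q(1+x_i)/2$. For each row $p$, the form
$$\sum_qe_q\,z^{(2k)}_{(p,q)}(x)$$
is linear in these spins, where empty cells count as zero. Scale it to an integer and store it in one register. Two comparisons test whether the selected neuron of the row is settled with positive or with negative sign. Conjoining the results with $e_q$ gives a positive and a negative flag for each cell. The cost is $O(\sqrt{Rnk}+n+R)$ spins.

The lists have total length at most $P\Delta$. By Cauchy–Schwarz, one level costs
$$O\big(\sqrt{rP\Delta nk}+rn+P\Delta\big)=O\big(n\sqrt P\log n\big),$$
and there are $O(\log n)$ levels.

Finally, require each neuron to have a raised flag at some level, and let $w_j$ be the OR of its positive flags. A raised flag is always correct. A solution exists for every input: at each level, match the unsettled neurons to evaluators and select their columns. Now (3) gives an exact encoding. ∎

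## 5 Conclusion

For Gaussian ReLU networks of fixed depth, an Ising encoding needs about one term per weight and per bit of accuracy. The cost saturates near $n^3$ terms for one square layer, and near the number of paths for deeper networks. Under a standard complexity assumption, hybrid decomposition cannot avoid the corresponding total cost on worst-case one-layer networks.

Three questions remain open. We have not determined the optimal spin count at intermediate accuracy, nor for exact encodings at even depth. We also do not know whether Lemma 1 holds for every choice of weights and biases.

## Appendix A Related Work

### A.1 Auxiliary Variables in Quadratic Models

Exact encodings are known as quadratizations. Anthony et al. (2017) prove by dimension counting that generic functions need order $2^{n/2}$ auxiliary variables, and generic polynomials of fixed degree $d$ need $\Omega(n^{d/2})$. Section 4.2 uses their splitting of monomials, and the exact case of Theorem 2 is in the spirit of their lower bound. For one hidden layer, dimension counting cannot give more than order $nP$ terms.

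Boros et al. (2020) prove logarithmic bounds for monomials and symmetric functions. Friedl et al. (2026) prove bounds linear in the input length for comparison and sorting gates. We know of no earlier superlinear spin bound for Gaussian ReLU networks with unrestricted couplings.

### A.2 Hybrid Algorithms and Compression

Franco et al. (2023), Brown et al. (2022) and Li et al. (2026) analyze particular decompositions. Theorem 4 uses the framework of Dell and van Melkebeek (2014). Jansen et al. (2021) use large weights to prove a nearly cubic compression bound for exact-weight clique. They also show, for bipartite vertex cover, that preserving optimal solutions needs much smaller weights than preserving the order of solutions. Compression bounds count bits, so they do not by themselves limit models with long couplings. Theorem 3 supplies that step.

### A.3 Sources of the Techniques

The volume count in Theorem 3 is Bárány's argument for facets of 0/1 polytopes, developed by Fleiner et al. (2000). The link between flags and multiplicative approximation also appears in Hilbert geometry (Vernicos and Walsh, 2021). Lemma 1 combines adaptive rounding (Beier and Vöcking, 2006), expander-based batch codes (Ishai et al., 2004) and square-root table lookup (see Low et al., 2024). Lemma 2 makes an observation of Odlyzko (1988) quantitative. Lemma 3 is a form of the "few inference functions" theorem (Elizalde and Woods, 2007). Lemma 5 is related to the robust rank bounds of Bhaskara et al. (2014).

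## Appendix B Lower Bound for One Hidden Layer

**Lemma 2 (Large Sets Determine a Weight Vector).** Fix $S\subseteq\{-1,1\}^n$ with $|S|\ge2^{n/2}$, a real $\theta$, and $0<\zeta\le1/n$. A standard Gaussian vector $a$ satisfies $|a\cdot x+\theta|\le\zeta$ for all $x\in S$ with probability at most $(\zeta n)^{n/2}$.

*Proof.* Let $U$ be a subspace of dimension $r<n/2$. In an $n\times r$ basis matrix, choose $r$ rows with the largest absolute determinant. By Cramer's rule, every coordinate on $U$ is a combination of the chosen ones with coefficients of magnitude at most 1.

Suppose two cube points at distance less than $1/n$ from $U$ agree on the chosen coordinates. Then they differ by less than $2(r+1)/n\le2$ in every coordinate, so they are equal. Thus at most $2^r$ cube points are this close to $U$.

We can therefore choose $\lceil n/2\rceil$ points of $S$, each at distance at least $1/n$ from the span of its predecessors. Given the earlier values, each $a\cdot x$ is Gaussian with standard deviation at least $1/n$. It falls in the required interval with probability at most $\zeta n$. ∎

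*Proof of the lower bounds in Theorem 1.* By monotonicity we may assume $b\le n/4$. Put $\varepsilon=2^{-b}$. Condition on the biases and output weights. W.h.p. the set
$$J=\{j:\ 1/2\le c_j\le1,\ |\theta_j|\le1\}$$
has at least $P/20$ elements.

**Step 1: coarse weights.** Round $W$ to the nearest multiples of $n^{-5}$, obtaining $\tilde W$ and pre-activations $\tilde z_j$. Then $|z_j-\tilde z_j|\le n^{-4}/2$. Call $j$ *critical* at $x$ if $|\tilde z_j(x)|\le n^{-4}$. Let $X_j$ be the set of inputs at which $j$ is the only critical neuron, and put $\tilde w_k(x)=\mathbf 1[\tilde z_k(x)>n^{-4}]$. These objects depend only on $\tilde W$. For $j\in J$ and $x\in X_j$,
$$R(x):=f(x)-c_0-\sum_kc_k\tilde w_k(x)z_k(x)=c_j\mathrm{ReLU}(z_j(x))\ge0.$$

**Step 2: many inputs lie near a kink.** For $j\in J$, let $Y$ count the inputs with $c_jz_j(x)\in[7\varepsilon,9\varepsilon]$. This condition places $W_j\cdot x\sim N(0,n)$ in a subinterval of $[-2,2]$ of length $\ell\ge2\varepsilon$. Its probability $p$ is at least $\ell e^{-2/n}/\sqrt{2\pi n}$, so $\mathbb EY=\Omega(2^{3n/4}/\sqrt n)$.

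For $x'\ne\pm x$ with correlation $\varrho=x\cdot x'/n$, the joint probability is at most
$$\frac{\ell^2}{2\pi n\sqrt{1-\varrho^2}}\le\frac{e^{4/n}p^2}{\sqrt{1-\varrho^2}}.$$
Here $1-\varrho^2\ge1/n$, and $|\varrho|\le n^{-1/4}$ for all but a fraction $2e^{-\sqrt n/2}$ of pairs. Hence $\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+2\mathbb EY$, and $Y\ge\mathbb EY/2$ w.h.p.

Neuron $j$ is critical at every input counted by $Y$, since $18\varepsilon\le n^{-4}/2$. By independence of the rows, the expected number of these inputs with a second critical neuron is $O(Pn^{-4})\mathbb EY=o(\mathbb EY)$. So
$$T_j=\{x\in X_j:\ 7\varepsilon\le R(x)\le9\varepsilon\}$$
has at least $2^{n/2}$ points w.h.p., uniformly in $j$. By Markov's inequality, w.h.p. this holds for at least half of $J$. Let $\mathcal E$ be this event together with (G1).

**Step 3: an encoding describes these inputs.** Suppose $H$ is a $b$-bit encoding with at most $D\le n^4$ terms. We may take $m=2D$. For $x\in\bigcup_{j\in J}X_j$ put
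$$h(x,y)=H(x,y)-c_0-\sum_kc_k\tilde w_k(x)z_k(x)+\varepsilon.$$
Then $0\le R(x)\le\min_yh(x,y)\le R(x)+2\varepsilon$.

The function $h$ is affine in the vector $v(x,y)$ that lists the monomials of $H$ and all values $\tilde w_k(x)$ and $\tilde w_k(x)x_i$. This vector has at most $D+(n+1)P$ coordinates, each in $\{-1,0,1\}$. Its range $V$ depends only on $\tilde W$ and the list of monomials. Take $g$ from Corollary 1, and define
$$G(x)=\min_yg(v(x,y)),\qquad S_j=\{x\in X_j:\ 3\varepsilon\le G(x)\le11\varepsilon\}.$$
By (2), $G\le R+2\varepsilon$ everywhere, and $R\le2G+\varepsilon$ wherever $G\le16\varepsilon$. It follows that $T_j\subseteq S_j$, and that $\varepsilon\le R\le23\varepsilon$ on $S_j$. In particular, $|z_j|\le46\varepsilon$ on $S_j$.

**Step 4: union bound.** The sets $S_j$ are determined by $\tilde W$, the list of monomials, and $g$. Under (G1), there are $2^{O((D+nP)\log n)}$ such descriptions. On $\mathcal E$, the description obtained from $H$ has $|S_j|\ge2^{n/2}$ for at least $P/40$ indices.

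Fix any description with this property. By Lemma 2 and independence of the rows, the probability that $|z_j|\le46\varepsilon$ on $S_j$ for all these indices is at most
$$(46\varepsilon n)^{nP/80}\le2^{-nPb/160}.$$
The sum over descriptions is $o(1)$ if $C$ is large and $D$ is a sufficiently small multiple of $nPb/\log n$. This proves the bound on terms. The bound on spins follows from $D_b\le N_b^2$. ∎

## Appendix C Lower Bound for Deep Networks

### C.1 Minimized Energies Lie in Few Subspaces

**Lemma 3 (Few Subspaces).** Fix $D$ monomials and inputs $x_1,\dots,x_r$. There is a family of at most $(2r+1)^D$ subspaces of $\mathbb R^r$, each of dimension at most $D$, whose union contains $(\min_yH(x_i,y))_{i\le r}$ for every model $H$ on these monomials.

*Proof.* Let $v_i$ be the lexicographically smallest monomial vector of a minimizing state at $x_i$. The vector of minima lies in the column space of the matrix with rows $v_i$. The sum $\sum_iv_i$ has at most $(2r+1)^D$ possible values, so it suffices to show that it determines every $v_i$.

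Suppose $H'$ gives vectors $v_i'$ with the same sum. Their total energy under $H$ is then minimal, so each $v_i'$ minimizes $H$ at $x_i$. By symmetry, each $v_i$ minimizes $H'$. The tie-breaking rule gives $v_i=v_i'$. ∎

### C.2 Activation Paths Have Large Rank

Let $\pi(x)=x\otimes w^1(x)\otimes\dots\otimes w^L(x)$. Call $x$ *clear* if all its pre-activations have magnitude at least $n^{-2}$.

**Lemma 4 (Path Rank).** There is $\rho>0$ such that w.h.p. the vectors $\pi(x)$ of clear inputs span a space of dimension at least $\rho n^{L+1}$.

*Proof.* Put $u^l(x)=(a^l(x),1)$, and let $x,x'$ be independent uniform inputs.

*Angles stay large.* We claim there are constants $\alpha>0$ and $0<\beta\le1$ such that, with probability at least $1-e^{-\beta n}$, the angle between $u^l(x)$ and $u^l(x')$ lies in $[\alpha,\pi-\alpha]$ for every $l<L$. For $l=0$ this is Hoeffding's inequality.

Suppose the claim holds at layer $l$, and let $u,u'$ be the normalized vectors. A Gaussian row $g$, including its bias, has $g\cdot u\ge1$ and $g\cdot u'\le0$ with probability at least a constant $p>0$. Except with probability $e^{-\Omega(n)}$, at least $pn/2$ rows do so and $\sum_g(g\cdot u)^2\le2n$. Then $u^{l+1}(x)/\|u^l(x)\|$ has squared norm at most $3n$. At least $pn/2$ of this comes from coordinates where $u^{l+1}(x')$ vanishes. The squared sine of the next angle is thus at least $p/6$. Decreasing $\alpha$ and $\beta$ completes the induction.

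*Cells split quickly.* Put $k=\lfloor\beta n/(4L)\rfloor$, and let $\omega^l(x)$ be the first $k$ bits of $w^l(x)$. A *level-$l$ cell* is a class of inputs sharing $\omega^1,\dots,\omega^l$. Let $\mu_l(x)$ be the density of the cell of $x$. There are at most $2^{kL}$ cells per level, so $\mu_l(x)\ge2^{-kL}/n$ with probability at least $1-1/n$.

Condition on $x$ and the layers before $l$. By Markov's inequality, w.h.p. at most a fraction $e^{-\beta n/2}$ of all $x'$ have angle below $\alpha$ with $x$ at layer $l-1$. Any other $x'$ receives the same $\omega^l$ as $x$ with probability at most $(1-\alpha/\pi)^k$. So w.h.p. the conditional expectation of $\mu_l(x)/\mu_{l-1}(x)$ is at most
$$(1-\alpha/\pi)^k+n2^{kL}e^{-\beta n/2}=2^{-\Omega(n)}.$$

For a small constant $\gamma>0$, call $x$ *good* if it is clear, $\mu_L(x)\ge2^{-kL}/n$, and $\mu_l(x)\le2^{-\gamma n}\mu_{l-1}(x)$ for all $l$. An input fails to be clear with probability $O(1/n)$. Markov's inequality now shows that w.h.p. at least half of all inputs are good.

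*Rank multiplies along the tree.* Call a level-$l$ cell *rich* if at least a fraction $2^{-l-1}$ of it is good. The whole cube is rich. The rich children of a rich level-$(l-1)$ cell cover at least a fraction $2^{-l-1}$ of it. Each contains a good point, so each covers at most a fraction $2^{-\gamma n}$. There are therefore at least $2^{\gamma n-L-1}$ rich children.

A subspace of dimension $s$ contains at most $2^s$ points of a binary cube. Hence at least $\gamma n-L-1$ of these children have linearly independent patterns $\omega^l$. For the same reason, the good inputs in a rich level-$L$ cell span dimension at least $n/2$.

If vectors $\omega_i$ are linearly independent, then the sum of the spaces $\omega_i\otimes U_i$ is direct for any subspaces $U_i$. By induction from the leaves, the vectors $\omega^1(x)\otimes\dots\otimes\omega^L(x)\otimes x$ of good inputs have rank at least $(\gamma n-L-1)^Ln/2$. Up to reordering, they are coordinate projections of the $\pi(x)$. ∎

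### C.3 Path Products Avoid Subspaces

Let $\mathrm{rk}_\eta(\Phi)$ be the number of singular values of a linear map $\Phi$ that exceed $\eta$. Equivalently, it is the least rank of a map within operator-norm distance $\eta$ of $\Phi$. Define $T\in\mathbb R^{n^{L+1}}$ by
$$T_{j_0\dots j_L}=W^1_{j_1j_0}W^2_{j_2j_1}\cdots W^L_{j_Lj_{L-1}}.$$

**Lemma 5 (Small-Ball Bound).** For each $0<\rho\le1$ there are $K,\gamma>0$ such that the following holds for large $n$. If $\mathrm{rk}_\eta(\Phi)\ge\rho n^{L+1}$ and $0<\tau\le1/n$, then
$$\Pr\big[\|\Phi T\|\le\eta\tau^K\text{ and all weight rows have norm at most }n\big]\le\tau^{\gamma n^2}.$$

*Proof.* For an $n\times n$ matrix $A$ with rows $A_j$, and any $M$, define
$$\Lambda_A:\bigoplus_{j=1}^n\mathbb R^M\to\bigoplus_{j=1}^n\mathbb R^n\otimes\mathbb R^M,\qquad(t_j)_j\mapsto(A_j\otimes t_j)_j.$$

*One layer.* Suppose $\mathrm{rk}_\eta(\Psi)\ge\rho n^2M$. Put $\delta=\rho/8$ and $\eta'=\eta\tau^{1+3/\delta}$. Let $\mathcal A$ be the set of matrices $A$ with rows of norm at most $n$ and $\mathrm{rk}_{\eta'}(\Psi\Lambda_A)<\delta nM$. We claim that $\mathcal A$ has Gaussian measure at most $\tau^{\delta^2n^2/2}$.

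Assume otherwise. A Gaussian row lies within $\tau$ of a fixed subspace of codimension at least $\delta n$ with probability at most $\tau^{\delta n}$. Given one such subspace for each row, the probability that this happens for at least $\delta n$ rows is at most $2^n\tau^{\delta^2n^2}$. This is less than the measure of $\mathcal A$.

We can therefore choose $A^1,\dots,A^s\in\mathcal A$ in turn, with $s=\lceil(1-\delta)n\rceil$, so that all but $\delta n$ rows of each $A^t$ are *new*. Here $A^t_j$ is new if it has distance at least $\tau$ from the span of $A_j^1,\dots,A_j^{t-1}$.

Let $B_j$ have as its columns the new rows of index $j$. Together the $B_j$ have at least $(1-2\delta)n^2$ columns. The singular values of $B_j$ have product at least $\tau^n$, and each is at most $n^{3/2}\le\tau^{-2}$. So at most $\delta n$ of them are below $\tau^{3/\delta}$. Let $F_j$ be spanned by the left singular vectors of the others. Then $F=\bigoplus_jF_j\otimes\mathbb R^M$ has codimension at most $3\delta n^2M$.

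The block map $\Lambda=[\Lambda_{A^1},\dots,\Lambda_{A^s}]$ has a right inverse on $F$ of norm at most $\tau^{-3/\delta}$. Also, $\Psi\Lambda$ is within $n\eta'$ of a map of rank at most $\delta n^2M$. Hence the restriction of $\Psi$ to $F$ is within $n\eta'\tau^{-3/\delta}\le\eta$ of such a map. This gives $\mathrm{rk}_\eta(\Psi)\le4\delta n^2M<\rho n^2M$, a contradiction.

*All layers.* Regard $W^L$ as a vector in $\mathbb R^{n^2}$. Then $T=\Lambda_{W^1}\cdots\Lambda_{W^{L-1}}W^L$, with $M=n^{L-l}$ at layer $l$. Expose $W^1,\dots,W^{L-1}$ in order and apply the claim each time. Apart from an event of probability $\tau^{\Omega(n^2)}$, either some row has norm above $n$, or the remaining map on $\mathbb R^{n^2}$ has $\Omega(n^2)$ singular values above $\eta\tau^{K-1}$, for a constant $K$.

In the second case, $\|\Phi T\|\le\eta\tau^K$ forces $\Omega(n^2)$ independent normal components of $W^L$ to have magnitude at most $\tau$. This has probability $\tau^{\Omega(n^2)}$. ∎

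### C.4 Proof of the Lower Bounds in Theorem 2

By monotonicity we may assume $b<\infty$. Put $\varepsilon=2^{-b}$. Condition on the biases and output weights; w.h.p. all $|c_j|\ge n^{-2}$. We work on the event given by (G1) and Lemma 4, and put $r=\lceil\rho n^{L+1}\rceil$.

**Step 1: test inputs.** By (G2), we can round the matrices $W^l$ to $O(\log n)$ bits per entry while changing pre-activations by at most $n^{-3}$. Let $\tilde X$ be the set of inputs at which all rounded pre-activations exceed $n^{-3}$ in magnitude. It contains the clear inputs, and on it the two networks have the same activation bits.

Choose the lexicographically first $x_1,\dots,x_r\in\tilde X$ with linearly independent $\pi(x_i)$. Let $E$ be the matrix with these rows. Both the inputs and $E$ depend only on the rounded matrices. Expanding the margin along paths gives
$$(f(x_i))_{i\le r}=E\Sigma T+u.$$
Here $\Sigma$ is diagonal and multiplies each path by its output weight. The vector $u$ collects $c_0$ and the paths that start at a bias. It lies in a subspace $U_0$ of dimension at most $2n^L$ that also depends only on the rounded matrices.

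**Step 2: conditioning.** The matrix $EE^\top$ is integral and positive definite, so the singular values of $E$ have product at least 1. Each is at most $n^{L+1}$. At least $r/2$ of them are therefore at least $n^{-L-1}$. With $\eta=n^{-L-4}$, we get $\mathrm{rk}_\eta(E\Sigma)\ge r/2$.

**Step 3: union bound.** Suppose there is a $b$-bit encoding with at most $D\le r/8$ terms. By Lemma 3, its minimized energies lie in one of $(2r+1)^D$ subspaces $U$. Let $\Pi$ be the projection orthogonal to $U+U_0$, and put $\Phi=\Pi E\Sigma$. For large $n$,
$$\mathrm{rk}_\eta(\Phi)\ge r/4,\qquad\|\Phi T\|\le\sqrt r\,\varepsilon.$$

The map $\Phi$ is determined by the rounded matrices, the list of monomials, and $U$. There are $2^{O((D+n^2)\log n)}$ possibilities. For each fixed one, apply Lemma 5 with parameter $\rho/4$ and $\tau=\varepsilon^{1/(2K)}$. If $C$ is large, then $\tau\le1/n$ and $\sqrt r\,\varepsilon\le\eta\tau^K$. So each possibility contributes probability $2^{-\Omega(n^2b)}$.

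The total is $o(1)$ if $C$ is large and $D$ is a sufficiently small multiple of $\min\{n^2b/\log n,\ n^{L+1}\}$. This proves the bound on terms, and $D_b\le N_b^2$ gives the bound on spins. ∎

## Appendix D Lower Bound for Hybrid Verifiers

In an *oracle protocol*, Alice holds the input and runs in polynomial time. Bob is computationally unbounded, follows the protocol, and sees only her messages. The cost is the number of bits that Alice sends. Alice is *co-nondeterministic* if she may guess, and some branch rejects exactly when the input is a no-instance.

**Complementary Witness Lemma (Dell and van Melkebeek, 2014).** Let $\mathcal L$ be a language, and let $t(s)$ be a polynomially bounded positive integer function. Suppose that deciding whether at least one of $t(s)$ strings of length at most $s$ lies in $\mathcal L$ has an oracle protocol of cost $O(t(s)\log t(s))$, where Alice may be co-nondeterministic. Then $\mathcal L\in\mathrm{coNP/poly}$.

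*Proof of Theorem 4.* Let $\mathcal L$ be NP-complete. Put $q=s^k$ for a large integer constant $k$, and put $r=\lceil q^\beta\rceil$ and $t=q^2r$. After padding, we may assume that all $t$ strings have length $s$.

**Step 1: the network.** Pack the strings into a $q\times q$ array of integers $M_{ji}$, each consisting of $r$ blocks of $s$ bits. Introduce binary vectors $u,u'\in\{0,1\}^q$ and $e\in\{0,1\}^r$, each constrained to have sum 1. Introduce also a word $v\in\{0,1\}^{rs}$ with blocks $v_1,\dots,v_r$, and a string $\phi\in\{0,1\}^s$. Write $[\cdot]$ for binary value. For all $j\le q$ and $\ell\le r$, impose
$$\Big|\sum_iM_{ji}u_i-[v]\Big|\le2^{rs}(1-u_j'),\qquad\big|[v_\ell]-[\phi]\big|\le2^{rs}(1-e_\ell).$$
These constraints say that $\phi$ is the string selected by $u'$, $u$ and $e$.

Add $s^{O(1)}$ binary variables and inequalities expressing that a witness circuit for $\mathcal L$ accepts $\phi$. Write the whole system as $g_\nu(x)\le0$. It has a binary solution exactly when some input string lies in $\mathcal L$. Define
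$$f(x)=\sum_\nu\mathrm{ReLU}(g_\nu(x))+\sum_i\big(\mathrm{ReLU}(x_i)-\mathrm{ReLU}(2x_i-1)\big).$$
On the unit box, each term of the second sum equals $\min\{x_i,1-x_i\}$. So $f\ge0$, with equality exactly at binary solutions. Thus $f>0$ on the box, or on its vertices, exactly when no string lies in $\mathcal L$. The network meets the size and bit-length limits with $n=qs^K$, for a constant $K$ independent of $k$.

**Step 2: the protocol.** Alice builds $f$ and simulates the verifier. She answers calls with fewer than two nonconstant terms herself. For a call $H$ with $D\ge2$ nonconstant terms, she discards unused spins and sends the list of monomials. This takes $O(D\log D)$ bits and determines the set $V$ of monomial vectors.

She then guesses a state $y^*$ and the index of a tuple in the list of Theorem 3, and sends the index. This takes another $O(D\log D)$ bits. Bob returns the tuple, which has polynomial length. By linear programming, Alice checks that $H-H(y^*)$ is a nonnegative combination of its members, coefficient by coefficient. If the check fails, this branch accepts. Otherwise she continues with $y^*$ as the oracle's answer. At the end, she rejects exactly when the verifier reports $f>0$.

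A successful check proves that $y^*$ is a ground state. Conversely, if $y^*$ is a ground state, Theorem 3 provides a combination that agrees with $H-H(y^*)$ on $V$. Distinct multilinear monomials are linearly independent functions, so the coefficients agree too. Hence some branch rejects exactly when no string lies in $\mathcal L$.

**Step 3: the cost.** Alice sends $O(n^{2+\beta-\delta}\log n)$ bits. Since $n=q^{1+K/k}$, this is $O(q^{2+\beta})=O(t)$ when $k$ is large. The Complementary Witness Lemma gives $\mathcal L\in\mathrm{coNP/poly}$. ∎
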